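# Optimal Approximation of a Function and its Derivatives with One Hidden Layer and an Unknown Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We give a formula for a network with one hidden layer of $N$ neurons which approximates a $C^s$ function of $d$ variables, together with its gradient, with uniform error $O(N^{-(s-1)/d})$. The weights do not depend on the activation. For $\alpha>\max\{0,(d-3)/2\}$, the same weights serve every squashing function whose derivative is a normalized bell below an envelope $H(1+|t|)^{-1-\alpha}$, provided that $(s-1)/d<\alpha/(\alpha+1)$. We prove that the best exponent attainable by such weights is exactly $\min\{(s-1)/d,\ \alpha/(\alpha+1)\}$. The results extend to smoother activations and higher derivatives. Applied to noisy values of the function, the formula reaches the minimax rate.*

**Keywords**—Feedforward neural networks, Simultaneous approximation, Bell-shaped functions, Squashing functions, Optimal rates, Discrepancy, Noise.

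## 1. INTRODUCTION

Cardaliaguet and Euvrard (1992) gave explicit networks which converge to a function of one variable (their Theorem 2), and to a function and its derivative (their Theorem 6). Their formulas tolerate noise. They also have an unusual property: the weights depend on the bell-shaped function $b$ only through its integral, so the network can be built without knowing the response of its neurons. No rate was given. For derivatives, the construction without product units stops at two variables, and the authors left higher dimensions as an open problem. Anastassiou (1997) later estimated the error of these operators by moduli of continuity.

Optimal rates have since been obtained by other constructions. Mhaskar (1996) reached the order $N^{-s/d}$ for infinitely differentiable activations, and Goebbels (2020) gives a version with derivatives. Petrushev (1998), Li, Mao, and Xu (2026), Fu and Wang (2026), and Bi and Deng (2026) obtained optimal Sobolev rates with prescribed hidden weights. The last two papers prove the order $N^{-(s-k)/d}$ in $H^k$ for activations such as the hyperbolic tangent or the Gaussian. For ReLU$^m$, Yang and Zhou (2024) and Mao, Siegel, and Xu (2024) obtain the uniform order $N^{-s/d}$ up to $s=m+(d+1)/2$. Bounds for derivatives with very general activations are of Monte Carlo type and hold in quadratic mean (Hornik, Stinchcombe, White, & Auer, 1994; Siegel & Xu, 2020).

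These constructions are fitted to one activation, typically by dividing by its Taylor coefficients or by its Fourier transform. A recent preprint (*Sharp neural network approximation on spheres*, 2026) does use common weights for a family of activations, but that family consists of periodic perturbations of one specially designed function.

We show that the optimal rate does not require knowledge of the activation. Theorem 1 gives one list of weights which works for a whole class of activations, in any dimension, in the uniform norm, and for derivatives. The members of the class need not be smooth, symmetric, or close to each other. For values alone, one could make sigmoids so steep that their shape no longer matters. This does not work for the gradient, which is a sum of copies of the unknown bell. Theorem 2 shows that the range of smoothness in Theorem 1 is sharp, and so determines the exact exponent. Theorem 3 removes all conditions on the tails when the activation is known, and Theorem 4 treats noisy examples. Proofs are in the Appendix.

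Several tools are borrowed. We combine Radon inversion with a cubature on the sphere, as Fu and Wang (2026) and Bi and Deng (2026) do. Raising the order of an operator by combining several scales is classical (Butzer, 1953). Thinning a sum by partial colouring comes from discrepancy theory (Spencer, 1985; Matoušek, 1996; Giannopoulos, 1997), and Siegel (2023) applied it to ReLU$^m$ networks. The new steps are a thinning which controls all activations at once, and the test functional which proves the saturation in Theorem 2.

## 2. THE ACTIVATIONS: DEFINITION AND EXAMPLES

A function $b:\mathbf R\to[0,\infty)$ is *bell-shaped* if it is bounded, has a finite positive integral, and is nondecreasing up to some point and nonincreasing afterwards. It is *centered* if this point can be taken to be $0$. Jumps are allowed. We write $D$ for the distributional derivative.

**DEFINITION.** *Let $m\ge1$ be an integer and let $\alpha,H>0$. The class $\mathcal B=\mathcal B(m,\alpha,H)$ consists of the centered bell-shaped functions of integral $1$ such that*
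$$b(t)\le H(1+|t|)^{-1-\alpha},$$
*and such that, for $2\le a\le m$, $D^ab$ is a measure with*
$$|D^ab|([t,t+1])\le H(1+|t|)^{-1-\alpha}\qquad(t\in\mathbf R).\tag{1}$$

For $m=1$ no smoothness is required. By monotonicity, (1) always holds for $a=0,1$ with a larger constant.

The activation $\sigma$ is either $b$ itself or the squashing function $S(t)=\int_{-\infty}^tb$. We put $\iota=0$ in the first case, $\iota=1$ in the second, and $\nu=m+\iota$. A *list of $N$ neurons* is a family of parameters $c_i,t_i\in\mathbf R$, $w_i\in\mathbf R^d$. For each $b$ it defines the network
$$F^b(x)=c_0+\sum_{i=1}^Nc_i\,\sigma(w_i\cdot x-t_i).$$

**Examples** (with $H$ large enough).

1. *The ramp.* Its derivative $\frac12\mathbf 1_{[-1,1]}$ is admissible with $m=1$ and any $\alpha$.
2. *Smooth sigmoids.* The logistic function, the Gaussian distribution function, and the asymmetric function $\exp(-e^{-t})$ are admissible for all $m$ and $\alpha$.
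3. *Slow tails.* The function $\frac12+\frac1\pi\arctan t$ is admissible with $\alpha=1$ and any $m$.

Errors are measured on the unit ball $\Omega$ of $\mathbf R^d$, and $\|\cdot\|_k$ is the norm of $W^{k,\infty}(\Omega)$. For $C^k$ functions this is the uniform norm of all derivatives of order at most $k$. The Hölder space on $\mathbf R^d$ is denoted by $C^s$. Constants $c,C>0$ depend only on the fixed parameters, and never on $f$, $N$, or $b\in\mathcal B$.

## 3. APPROXIMATION IN ANY DIMENSION

### 3.1. The Formula

Fix an even smooth function $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\psi_0=\psi$ and $\psi_j=\psi-\psi(2\,\cdot)$ for $j\ge1$. Fix also a smooth $\zeta$, supported in $[-1,1]$, whose integer translates sum to $1$. The target enters through the measure $\mu=\psi(|x|)f(x)\,dx$, with Fourier transform $\hat\mu(\xi)=\int e^{-\mathrm i\xi\cdot x}d\mu(x)$.

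The network is a sum of levels $j=0,\dots,J$. At level $j$ we set
$$n=2^j,\quad \rho=2^{J-j},\quad R=n\rho^{\eta},\quad K=\rho^{\,d-(d+1)\eta},\quad \lambda=\rho^{\gamma},$$
where $\gamma>0$ and $0<\eta<1/2$ are constants chosen in the proof. We omit the index $j$ from the objects below.

*Directions.* Take a cubature $(\theta_i,v_i)_{i\le M}$ for the normalized measure $d\theta$ on the unit sphere, exact up to degree $\lceil60R\rceil+\nu$, with $M\le CR^{d-1}$ and $0<v_i\le R^{1-d}$. The product Gauss rule will do, once each heavy node is split into several copies.

*Profiles.* With $c_d=|\mathbf S^{d-1}|/(2(2\pi)^d)$, let
$$g_\theta(t)=c_d\,n^d\int_{\mathbf R}\psi_j(\xi)\,|\xi|^{d-1}\hat\mu(n\xi\theta)\,e^{\mathrm i\xi t}\,d\xi .$$
Let $\tilde g_\theta$ be the same integral with the extra factor $\big(\mathrm i\xi/(1-e^{-\mathrm i\xi})\big)^\iota$. Both functions are real. A *block* is a pair of integers $B=(i,p)$ with $1\le i\le M$ and $|p|\le6R+1$. Put
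$$G_i(t)=v_i\,\psi\!\left(\frac t{3R}\right)\tilde g_{\theta_i}(t),\qquad G_B(t)=\zeta(t-p)\,G_i(t),\qquad\theta_B=\theta_i.$$

*Cells.* Let $r=\lfloor\alpha\rfloor+1$ and $r_l=(-1)^{l+1}\binom rl$. For $\iota=0$ and $\iota=1$ respectively, define
$$\varphi(z)=\sum_{l=1}^rr_l\,\frac\lambda l\,b\Big(\frac{\lambda z}l\Big),\qquad\qquad \varphi(z)=\sum_{l=1}^rr_l\Big[S\Big(\frac{\lambda z}l\Big)-S\Big(\frac{\lambda(z-1)}l\Big)\Big].$$

The network is
$$F^b(x)=\sum_{j=0}^J\ \sum_B\ \sum_{t\in U_B+\Delta_B\mathbf Z}\Delta_B\,G_B(t)\,\varphi(2^j\theta_B\cdot x-t).\tag{$*$}$$
Each block thus contributes a Riemann sum, with a step $\Delta_B$ and an offset $U_B$ supplied by Lemma 2. No parameter in $(*)$ depends on $b$.

### 3.2. The Main Theorem

**THEOREM 1.** *Let $\alpha>\max\{0,(d-3)/2\}$. Let $0\le\ell_0\le\ell<\nu$ be integers, and let $s>\ell$ satisfy*
$$s-\ell+\frac m\alpha\,(s-\ell_0)<(\nu-\ell)\,d.\tag{2}$$
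*For every $f$ with $\|f\|_{C^s}\le1$ and every $N\ge C$, formula $(*)$ gives a list of at most $N$ neurons such that*
$$\sup_{b\in\mathcal B}\|f-F^b\|_k\le C\,N^{-(s-k)/d}\qquad(\ell_0\le k\le\ell).$$
*All parameters of the list are bounded by $N^C$.*

**Notes.**

(a) Take $m=\iota=\ell=1$, $\ell_0=0$, and $\alpha$ large. For any $1<s<d+1$, one list approximates $f$ to order $N^{-s/d}$ and $\nabla f$ to order $N^{-(s-1)/d}$, whether the activation is the ramp, the logistic function, or any other member of the class.

(b) For any $s$ and $\ell<s$, condition (2) holds with $\ell_0=0$ once $m$ and $\alpha$ are large. For the sigmoids of Example 2 there is therefore no limit on the smoothness or on the number of derivatives.

(c) The steps and offsets depend on $f$, and Lemma 2 finds them by a finite selection of signs. The selection can be replaced by coin tossing. The steps are then explicit, the offsets are independent, and the bound holds in expectation with an extra factor $\sqrt{\log N}$.

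## 4. THE EXACT EXPONENT

### 4.1. Case of an Unknown Activation

Put
$$\beta^*=\frac{\alpha(\nu-\ell)}{\alpha+m},\qquad\beta=\min\Big\{\frac{s-\ell}d,\ \beta^*\Big\}.$$
For $\ell_0=\ell$, condition (2) reads $(s-\ell)/d<\beta^*$. When it fails, we may apply Theorem 1 with a smaller $s$. The error $N^{-\beta+o(1)}$ in $\|\cdot\|_\ell$ is thus attained for every $s>\ell$. The next theorem gives the converse.

**THEOREM 2.** *Let $\alpha>0$, $0\le\ell<\nu$, $s>\ell$, $\ell+\alpha\ge\iota$, and $H\ge H_0(m,\alpha)$. Fix $\delta,\Gamma>0$. For all large $N$ there is an $f$ with $\|f\|_{C^s}\le1$ such that every list of $N$ neurons with $|c_i|,|w_i|\le N^\Gamma$ satisfies*
$$\sup_{b\in\mathcal B}\|f-F^b\|_\ell\ge N^{-\beta-\delta}.$$
*If $m=1$ and $\ell=\iota$, this holds with no restriction on the weights.*

In particular, consider squashing functions with no smoothness assumed of the bell ($m=\iota=1$). For $s>1$, $\alpha>\max\{0,(d-3)/2\}$ and $H\ge H_0$,
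$$\sup_{\|f\|_{C^s}\le1}\ \inf_{\text{lists of }N\text{ neurons}}\ \sup_{b\in\mathcal B}\ \|f-F^b\|_1=N^{-\min\left\{\frac{s-1}d,\ \frac\alpha{\alpha+1}\right\}+o(1)}.$$

### 4.2. Case of a Known Activation

If the weights may depend on $b$, no condition on the tails is needed.

**THEOREM 3.** *Let $b$ be any bell-shaped function such that $D^ab$ is a finite measure for $2\le a\le m$. Let $0\le\ell<\nu$ and $0<s-\ell<(\nu-\ell)d$. For $\|f\|_{C^s}\le1$ and $N\ge1$, there is a list of at most $N$ neurons with*
$$\|f-F^b\|_k\le C_b\,N^{-(s-k)/d}\qquad(0\le k\le\ell).$$

Every squashing function with a bell-shaped derivative therefore gives the order $N^{-(s-1)/d}$ for the gradient when $1<s<d+1$. The number $d+1$ cannot be increased. Indeed, along a line, the derivative of a ramp network is a step function with at most $2N$ jumps, so its error on $f=x_1^2$ is at least $c/N$. For $m=1$, the cost of not knowing the activation is thus that the exponent saturates at $\alpha/(\alpha+1)$ instead of $1$.

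## 5. CONSTRUCTION FROM NOISY EXAMPLES

Suppose that we only observe $y_z=f(z)+\epsilon_z$ at the points $z\in L^{-1}\mathbf Z^d$ with $|z|\le2$, where $L\ge3$. The noises are independent and satisfy $\mathbf E\,e^{t\epsilon_z}\le e^{Ct^2}$ for all real $t$. Since $f$ is bounded, multiplicative noises of the same kind are included. We apply $(*)$ to
$$\mu=L^{-d}\sum_z\psi(|z|)\,y_z\,\delta_z .$$
No example of a derivative is needed.

**THEOREM 4.** *Assume the hypotheses of Theorem 1, and let $J$ be the largest integer with $2^{J(2s+d)}\le L^d/\log L$. The list has at most $C2^{Jd}$ neurons and, with probability at least $1-C/L$,*
$$\sup_{b\in\mathcal B}\|f-F^b\|_k\le C\Big(\frac{\log L}{L^d}\Big)^{\frac{s-k}{2s+d}}\qquad(\ell_0\le k\le\ell).$$
*Without noise, the choice $J=\lfloor\log_2L\rfloor$ gives the bound $CL^{-(s-k)}$ with at most $CL^d$ neurons.*

The first bound is the classical minimax order for estimating derivatives in the uniform norm (Stone, 1982).

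## 6. CONCLUSION

Formula $(*)$ approximates a function and its derivatives in any dimension, with one hidden layer and no product unit. It keeps two features of the formulas of Cardaliaguet and Euvrard, namely independence from the activation and tolerance of noise, and it has the optimal exponent.

Three questions remain. We do not know the exponent for an unknown activation when $d\ge4$ and $\alpha\le(d-3)/2$. Our lower bounds match the upper bounds in the exponent, but not up to a constant. Finally, outside the case $m=1$, $\ell=\iota$, we have proved saturation only for polynomially bounded weights.

## REFERENCES

Anastassiou, G. A. (1997). Rate of convergence of some neural network operators to the unit-univariate case. *Journal of Mathematical Analysis and Applications*, **212**, 237–262.

Bartlett, P. L., Maiorov, V., & Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, **10**, 2159–2173.

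Bi, R., & Deng, W. (2026). Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation. arXiv:2610.09338.

Butzer, P. L. (1953). Linear combinations of Bernstein polynomials. *Canadian Journal of Mathematics*, **5**, 559–567.

Cardaliaguet, P., & Euvrard, G. (1992). Approximation of a function and its derivative with a neural network. *Neural Networks*, **5**, 207–220.

Fu, Z., & Wang, Y. (2026). Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

Giannopoulos, A. (1997). On some vector balancing problems. *Studia Mathematica*, **122**, 225–234.

Goebbels, S. (2020). On sharpness of error bounds for multivariate neural network approximation. arXiv:2004.02203.

Hornik, K., Stinchcombe, M., White, H., & Auer, P. (1994). Degree of approximation results for feedforward networks approximating unknown mappings and their derivatives. *Neural Computation*, **6**, 1262–1275.

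Li, J., Mao, T., & Xu, J. (2026). Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520.

Maiorov, V., & Meir, R. (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. *Advances in Computational Mathematics*, **13**, 79–103.

Mao, T., Siegel, J. W., & Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, **177**, 55–73.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, **8**, 164–177.

Petrushev, P. (1998). Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, **30**, 155–189.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, **48**, 139–145.

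*Sharp neural network approximation on spheres: Axial symmetry, width, and parameter bounds* (2026). arXiv:2612.26860.

Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Siegel, J. W., & Xu, J. (2020). Approximation rates for neural networks with general activation functions. *Neural Networks*, **128**, 313–321.

Sogge, C. D. (1993). *Fourier integrals in classical analysis*. Cambridge University Press.

Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society*, **289**, 679–706.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040–1053.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Yang, Y., & Zhou, D.-X. (2024). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constructive Approximation*.

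## APPENDIX

Besides Bernstein's inequality for band-limited functions, we use the following known facts. In the first three, $Z$ is a standard Gaussian vector. For (F1) and (F2), see Vershynin (2018, Chapters 5 and 8).

**(F1)** (Dudley's bounds.) If $V$ can be covered by $\mathcal N(u)$ Euclidean balls of radius $u$, then
$$\mathbf E\sup_{v\in V}|Z\cdot v|\le C\sup_{v\in V}|v|+C\int_0^{\operatorname{diam}V}\sqrt{\log\mathcal N(u)}\,du.$$
For $0<\delta<1$, the indicator vectors of a set system of VC dimension $h$ on $M$ points can be covered by $(2/\delta)^{Ch}$ balls of radius $\delta\sqrt M$.

**(F2)** If $\mathsf p$ is $\Lambda$-Lipschitz, then $\mathbf P(\mathsf p(Z)>\mathbf E\,\mathsf p(Z)+\Lambda u)\le e^{-u^2/2}$ for $u>0$.

**(F3)** For closed symmetric convex sets, $\mathbf P(Z\in\bigcap\mathcal K_i)\ge\prod\mathbf P(Z\in\mathcal K_i)$ (Royen, 2014).

**(F4)** One has $\int e^{\mathrm i\theta\cdot y}d\theta=\sum_\pm e^{\pm\mathrm i|y|}a_\pm(|y|)$, where $|a_\pm^{(h)}(t)|\le C_h(1+t)^{-(d-1)/2-h}$ (Sogge, 1993, Section 1.2).

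**(F5)** For fixed $d$ and a fixed piecewise polynomial activation, the signs of networks with one hidden layer of $N\ge2$ neurons have VC dimension at most $CN\log N$ (Bartlett, Maiorov, & Meir, 1998).

For a function $u$ on $\mathbf R$ and $\tau>0$, we write $u_\tau=\tau^{-1}u(\cdot/\tau)$.

In the first two lemmas, $R\ge1$, and $\theta_1,\dots,\theta_M$ are arbitrary unit vectors with $M\le CR^{d-1}$. There are thus at most $CR^d$ blocks. A nonnegative sequence $(\omega_l)_{l\in\mathbf Z}$ of sum $1$ is given. Let $\Pi_1$ be the $2$-periodic function equal to $\frac12$ on $[0,1)$ and to $-\frac12$ on $[1,2)$. Let $\Pi_{h+1}$ be the periodic primitive of $\Pi_h$ with mean zero.

**LEMMA 1.** *Let $0<\Delta\le1$ and $q\ge1$. For $B=(i,p)$ in a set $\mathcal A$ of blocks, and $o$ in a set of at most $C$ indices, let*
$$E_{B,o}(z)=X_{B,o}(z)\,\Pi_{h(o)}\big((z-U_B)/\Delta\big),$$
*where $1\le h(o)\le\nu$, $\|X_{B,o}\|_{C^1}\le1$, and $X_{B,o}$ is supported in $[p-1,p+1]$. For each unit lattice cube $Q$ meeting $\{|y|\le R\}$, define on $\mathbf R^{\mathcal A}$ the seminorm*
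$$\mathsf p_Q(\varepsilon)=\sum_o\sum_l\omega_l\sup_{y\in Q,\ \tau\in[l,l+1]}\Big|\sum_B\varepsilon_BE_{B,o}(\theta_B\cdot y-\tau)\Big|.$$
*There is an $\varepsilon\in\{-1,0,1\}^{\mathcal A}$, with at most $4^{-q}R^d$ zero coordinates, such that*
$$\max_Q\mathsf p_Q(\varepsilon)\le CR^{(d-1)/2}\,q\,\sqrt{q+\log(2/\Delta)}.$$

*Proof.* Write $R_1=R^{(d-1)/2}$ and fix $Q,o,l$. The vectors $(E_{B,o}(\theta_B\cdot y-\tau))_B$ have bounded entries and are supported in a common set of at most $CM$ blocks. Their norms are at most $CR_1$, so $\mathsf p_Q$ is $CR_1$-Lipschitz.

To cover this set of vectors, let $0<\delta<1$. Cut $Q\times[l,l+1]$ into at most $(C/(\delta\Delta))^{d+1}$ pieces, on each of which every $\theta_B\cdot y-\tau$ varies by at most $\delta\Delta$. If $h(o)\ge2$, each coordinate varies by at most $C\delta$ on a piece. If $h(o)=1$, each coordinate meets at most one jump on a piece, so it is within $C\delta$ of
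$$a_B+a_B'\,\mathbf 1[\theta_B\cdot y-\tau\ge z_B]$$
for some constants $z_B$ and some bounded constants $a_B,a'_B$. These indicators are traces of half-spaces on the points $(\theta_B,z_B)\in\mathbf R^{d+1}$, and so have VC dimension at most $d+2$. In both cases, $(C/(\delta\Delta))^C$ balls of radius $C\delta R_1$ cover the whole set. Applying (F1) and summing over $o$ and $l$, we get
$$\mathbf E\,\mathsf p_Q(Z)\le CR_1\sqrt{\log(2/\Delta)}.\tag{3}$$
The same bounds hold for every subset of $\mathcal A$.

Consider a subset of $t>4^{-q}R^d$ blocks. Let $\mathcal K\subset\mathbf R^t$ be the set where $\max_Q\mathsf p_Q\le C_1R_1\sqrt{q+\log(2/\Delta)}$. There are at most $CR^d$ cubes. If $C_1$ is large enough, (3), (F2) and (F3) give
$$\mathbf P(Z\in\mathcal K)\ge\exp(-4^{-q}R^d/8)\ge e^{-t/8}.$$
By symmetry of $\mathcal K$, we have $\mathbf P(Z\in v+\mathcal K)\ge e^{-|v|^2/2}\,\mathbf P(Z\in\mathcal K)$. Summing over $v\in\{\pm\frac12\}^t$, we find a point which lies in at least $2^te^{-t/4}$ of these translates. A Hamming ball of radius $t/10$ has at most $2^te^{-0.32t}$ elements, by Hoeffding's inequality. Hence two of the corresponding vectors $v,v'$ differ in more than $t/10$ coordinates, and $v-v'\in2\mathcal K\cap\{-1,0,1\}^t$.

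Start with $\mathcal A$, and repeat this step on the coordinates which are still zero. After at most $Cq$ steps, no more than $4^{-q}R^d$ remain. The sum of the vectors obtained is the required $\varepsilon$. ∎

**LEMMA 2.** *Let $G_i$ be smooth functions supported in $[-6R,6R]$, with $\sum_i\|G_i\|_{H^{\nu+2}}^2=A^2R$. Let $G_B=\zeta(\cdot-p)G_i$ and $K\ge1$. There are steps $\Delta_B\le1$ and offsets $U_B$ such that the measures*
$$\Xi_B=\Delta_B\sum_{t\in U_B+\Delta_B\mathbf Z}G_B(t)\,\delta_t$$
*have at most $CKR^d$ atoms in all, and have the following property. For every $\varphi\in L^1$ and $\Lambda>0$ satisfying*
$$|D^a\varphi|([l,l+1))\le\Lambda\omega_l\qquad(0\le a\le\nu,\ l\in\mathbf Z),\tag{4}$$
*for every multi-index $\kappa$ with $|\kappa|=k<\nu$, and for almost every $|y|\le R$,*
$$\Big|\partial^\kappa\sum_B\big(\varphi*(\Xi_B-G_B)\big)(\theta_B\cdot y)\Big|\le C\Lambda A\,K^{k-\nu}\sqrt{\log2K}.$$

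*Proof.* We may assume $A>0$. Put $u_B=R^{(d-1)/2}\|G_B\|_{C^{\nu+1}}/A$. Sobolev's inequality on the intervals $[p-1,p+1]$ gives $\sum_Bu_B^2\le CR^d$.

Suppose that a block has the grid $U+\Delta\mathbf Z$. We may double its step by keeping the even points ($\varepsilon_B=1$) or the odd points ($\varepsilon_B=-1$). For any $h\ge1$, this changes $\Xi_B$ by
$$\varepsilon_B\,\Delta\,G_B\sum_{a\in\mathbf Z}(-1)^a\delta_{U+a\Delta}=\varepsilon_B\,\Delta^hG_B\,D^h\big[\Pi_h((\cdot-U)/\Delta)\big].$$
Take $h=\nu-k$, and use the identity
$$G\,D^hu=\sum_{a=0}^h(-1)^{h-a}\binom haD^a\big(G^{(h-a)}u\big).$$
The change in $\partial^\kappa[(\varphi*\Xi_B)(\theta_B\cdot y)]$ is then, almost everywhere,
$$\varepsilon_B\Delta^h\sum_{a=0}^h(-1)^{h-a}\binom ha\int\Big[\theta_B^\kappa\,G_B^{(h-a)}\,\Pi_h\Big(\frac{\cdot-U}\Delta\Big)\Big](\theta_B\cdot y-\tau)\;d(D^{k+a}\varphi)(\tau).\tag{5}$$

Start all blocks with offset $0$ and step $2^{-q_0}/K$. The initial error has the form (5), with the sawtooth function and its periodic primitives in place of the $\Pi_h$. It is therefore at most $C\Lambda2^{-q_0}\sum_B\|G_B\|_{C^\nu}$. Choose $q_0$ so large that this is at most $\Lambda AK^{-\nu}$ and that $2^{q_0}\ge\max u_B^2$.

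We now perform stages $q=q_0,q_0-1,\dots,1$. At stage $q$, the blocks which are not yet frozen have step $\Delta=2^{-q}/K$. First freeze those with $u_B^2>2^q$. Apply Lemma 1 to the others, with $o=(\kappa,a)$, taking for $E_{B,o}$ the bracket in (5) divided by $CA\,2^{q/2}R^{-(d-1)/2}$. Freeze the blocks with $\varepsilon_B=0$, and double the step of the rest according to their signs. These choices do not involve $\varphi$.

By (4), (5), and the inequality $\Delta^h\le2^{-q}K^{k-\nu}$, stage $q$ adds an error of at most
$$C\Lambda A\,K^{k-\nu}\,2^{-q/2}\,q\sqrt{q+\log2K}.$$
Summing over $q$ gives the stated estimate.

A block has at most $3/\Delta_B$ atoms. If it was frozen because $u_B^2>2^q$, then $1/\Delta_B\le Ku_B^2$. The blocks frozen at stage $q$ because $\varepsilon_B=0$ contribute at most $2^{-q}KR^d$ to $\sum1/\Delta_B$. The blocks never frozen have $1/\Delta_B=K$. The total is at most $CKR^d$. ∎

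To justify Note (c), use independent random signs in place of Lemma 1. Then $\Delta_B\asymp1/(K(1+u_B^2))$. The mean of a seminorm over random signs is at most $\sqrt{\pi/2}$ times its Gaussian mean. So (3) and (F2) give
$$\mathbf E\max_Q\mathsf p_Q(\varepsilon)\le CR^{(d-1)/2}\sqrt{\log(2R/\Delta)},$$
and Lemma 2 holds in expectation with $\log2K$ replaced by $\log2KR$.

We return to the notation of Section 3.1. Let $P_j$ be the Fourier multiplier $\psi_j(|\xi|/2^j)$. Assume that $\mu$ is a real measure such that
$$\operatorname{supp}\mu\subset\{|x|\le2\},\qquad|\mu|(\mathbf R^d)\le C,\qquad\|P_j\mu\|_{L^\infty(\mathbf R^d)}\le C2^{-js}\quad(0\le j\le J).\tag{6}$$
At level $j$, put $W(y,\tau)=\int g_\theta(\theta\cdot y-\tau)\,d\theta$. Fourier inversion in polar coordinates gives
$$W(y,0)=P_j\mu(y/n),\qquad \widehat{W(\cdot,\tau)}(\xi)=\cos(\tau|\xi|)\,\widehat{W(\cdot,0)}(\xi).\tag{7}$$

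**LEMMA 3.** *Assume (6), and let $|\kappa|\le\nu$ and $|y|\le n$.*

*(i) For all $\tau$, $\ \big|\partial_y^\kappa\big(\sum_iv_i\,g_{\theta_i}(\theta_i\cdot y-\tau)-W(y,\tau)\big)\big|\le Cn^de^{-R}$.*

*(ii) $\sum_iv_i\|g_{\theta_i}\|_{L^2}^2\le Cn^{d-2s}$.*

*(iii) For $a\le r$ and $|\tau|\le2r$, $\ |\partial_y^\kappa\partial_\tau^aW|\le Cn^{-s}$. If $j=0$, this holds for all $\tau$. If $j\ge1$, then $\partial_y^\kappa W$ has a primitive in $\tau$ bounded by $Cn^{-s}(1+|\tau|)^{(d-1)/2}$.*

*Proof.* Let $|z|\le8R$ and $h=\lceil60R\rceil$. On the sphere, $e^{\mathrm i\theta\cdot z}$ differs from its Taylor polynomial of degree $h-1$ by at most $(8eR/h)^h\le e^{-R}$. The cubature therefore integrates $\theta^\kappa e^{\mathrm i\theta\cdot z}$ with error at most $2e^{-R}$. Writing $\hat\mu$ as an integral and taking $z=\xi(y-nx)$ gives (i).

For (ii), the kernel of $P_j$ decays rapidly, so $|P_j\mu(x)|\le C_hn^d(n|x|)^{-h}$ for $|x|\ge3$ and every $h$. With (6), this gives $\|P_j\mu\|_{L^2}\le Cn^{-s}$. Since $|\xi|^{2d-2}\le C|\xi|^{d-1}$ on the support of $\psi_j$, Plancherel's formula yields
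$$\int\|g_\theta\|_{L^2}^2\,d\theta\le Cn^d\|P_j\mu\|_{L^2}^2\le Cn^{d-2s}.$$
Moreover, $|\hat\mu(n\xi\theta)|^2$ is an integral of exponentials with $z=n\xi(x'-x)$, and $|z|\le8R$. Replacing $d\theta$ by the cubature thus costs at most $Cn^{2d}e^{-R}\le Cn^{d-2s}$.

For $j=0$, (iii) holds because all derivatives of $g_\theta$ are bounded. For $j\ge1$, the function $\partial^\kappa W(\cdot,0)$ has its spectrum in $\frac12\le|\xi|\le2$, and is bounded by $Cn^{-s}$ by Bernstein's inequality. Let $u\in C_c^\infty(0,\infty)$. By (F4) and integration by parts in the radius, the kernel of the multiplier $u(|\xi|)e^{\pm\mathrm i\tau|\xi|}$ is bounded, for every $h$, by
$$C_h(1+|y|)^{-(d-1)/2}\big(1+\big||y|-|\tau|\big|\big)^{-h}.$$
Its $L^1$ norm is therefore at most $C(1+|\tau|)^{(d-1)/2}$. In view of (7), it remains to apply this to $\partial_\tau^a\cos(\tau|\xi|)$ and to $\sin(\tau|\xi|)/|\xi|$, smoothly cut off to an annulus. ∎

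**Proof of Theorem 1.** We show that (6) implies
$$\sup_{b\in\mathcal B}\Big\|F^b-\sum_{j\le J}P_j\mu\Big\|_k\le C2^{-J(s-k)}\qquad(\ell_0\le k\le\ell).\tag{8}$$
Fix a level $j$, a point $|y|\le n$, and $|\kappa|\le\ell$.

*i. Error before discretization.* We claim that
$$\Big|\partial^\kappa\Big(\sum_i(\varphi*G_i)(\theta_i\cdot y)-W(y,0)\Big)\Big|\le Cn^{-s}\lambda^{-\alpha}+Cn^de^{-R}.\tag{9}$$
We shall use the bound $b_{1/\lambda}(\tau)\le H\lambda^{-\alpha}|\tau|^{-1-\alpha}$.

First remove the cutoff $\psi(t/(3R))$ from $G_i$. On $|t|\ge3R$, the derivatives of $\tilde g_\theta$ of order at most $\nu$ are bounded by $Cn^{-s}$. For $j=0$ this is clear. For $j\ge1$, $\tilde g_\theta(t)$ is $n^d$ times the $\mu$-integral of a fixed Schwartz function evaluated at $t-n\theta\cdot x$, and $|t-n\theta\cdot x|\ge n$. For such $t$ we also have $|\theta_i\cdot y-t|\ge2$, while $\int_{|\tau|\ge2}|\varphi|\le C\lambda^{-\alpha}$. Since $\sum v_i=1$, removing the cutoff costs at most $Cn^{-s}\lambda^{-\alpha}$.

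If $\iota=1$, then $\varphi=\sum_lr_l\,b_{l/\lambda}*\mathbf 1_{[0,1]}$ and $\mathbf 1_{[0,1]}*\tilde g_\theta=g_\theta$. So, for both values of $\iota$, we have $\varphi*\tilde g_\theta=\sum_lr_l\,b_{l/\lambda}*g_\theta$. By Lemma 3(i), it remains to bound
$$\int b_{1/\lambda}(\tau)V(\tau)\,d\tau,\qquad V(\tau)=\sum_{l=0}^r(-1)^l\binom rl\,\partial_y^\kappa W(y,l\tau).$$
Split this integral by writing $1=\psi+(1-\psi)$. Since $V$ is a difference of order $r$, Lemma 3(iii) gives $|V(\tau)|\le Cn^{-s}|\tau|^r$ for $|\tau|\le2$. As $r>\alpha$, the first part is at most $Cn^{-s}\lambda^{-\alpha}$.

In the second part, the term $l=0$ satisfies the same bound, and so do all terms if $j=0$. For the other terms we integrate by parts. By monotonicity, the variation of $(1-\psi)b_{1/\lambda}$ on $T\le|\tau|\le2T$ is at most $C\lambda^{-\alpha}T^{-1-\alpha}$ for $T\ge1$. Lemma 3(iii) then gives the bound
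$$Cn^{-s}\lambda^{-\alpha}\sum_{T=1,2,4,\dots}T^{(d-1)/2-1-\alpha}.$$
The series converges, and the boundary terms vanish, because $\alpha>(d-3)/2$. This proves (9).

*ii. Discretization.* The profiles have their spectrum in $[-2,2]$, and $v_i\le R^{1-d}$. By Lemma 3(ii),
$$\sum_i\|G_i\|_{H^{\nu+2}}^2\le CR^{1-d}n^{d-2s}\le CRn^{-2s}.$$
So Lemma 2 applies with $A\le Cn^{-s}$.

Rescaling (1) gives
$$|D^ab_\tau|([t,t+1])\le C\tau^{-a}(1+|t|)^{-1-\alpha}\qquad(0<\tau\le r,\ 0\le a\le m).$$
When $\iota=1$, the convolution with $\mathbf 1_{[0,1]}$ supplies one more derivative. Hence (4) holds with $\Lambda=C\lambda^m$ and $\omega_l=c(1+|l|)^{-1-\alpha}$. This sequence is the same for all $b\in\mathcal B$, and therefore so are the steps and offsets.

Returning to $x=y/n$, level $j$ of $(*)$ differs from $P_j\mu$, in $\|\cdot\|_k$, by at most
$$C\,2^{-J(s-k)}\rho^{\,s-k}\Big(\lambda^{-\alpha}+\lambda^mK^{k-\nu}\sqrt{\log2K}\Big)+Cn^{d+k}e^{-R}.\tag{10}$$

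*iii. Summation.* By (2), we can choose $\gamma$ with
$$\frac{s-\ell_0}\alpha<\gamma<\frac{(\nu-\ell)d-(s-\ell)}m.$$
The quantity $(\nu-k)d+k$ is nonincreasing in $k$. For small $\eta$ and all $\ell_0\le k\le\ell$, we thus have
$$\alpha\gamma>s-k,\qquad(\nu-k)\big(d-(d+1)\eta\big)-m\gamma>s-k.$$
The first term of (10) is then at most $C2^{-J(s-k)}\rho^{-c}$, and $\sum_j\rho^{-c}\le C$. The second is smaller than any power of $2^{-J}$, because $R\ge\max\{n,2^{\eta J}\}$. This proves (8).

Level $j$ has at most $CKR^d=C2^{Jd}\rho^{-\eta}$ neurons, so the total is at most $C2^{Jd}$. Hidden weights and thresholds are at most $C\lambda R$. Output weights are at most $C\lambda\sup|G_B|\le C\lambda\sqrt R$.

Finally, $\psi(|x|)f(x)$ has bounded $C^s$ norm and equals $f$ on $\Omega$. For $j\geq1$ all moments of the kernel of $P_j$ vanish, so Taylor's formula gives (6) for all $j$. By Bernstein's inequality, $\|f-\sum_{j\le J}P_j\mu\|_k\le C2^{-J(s-k)}$. We conclude by taking the largest $J$ with $C2^{Jd}\le N$. ∎

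**Proof of Theorem 2.** Let $\chi$ be a smooth even bell of integral $1$, supported in $[-1,1]$. Choose $H_0$ so that both $\chi$ and the centered B-spline of degree $m+1$ belong to $\mathcal B(m,\alpha,H_0/2)$. We prove a lower bound for each of the two terms in $\beta$.

*i. The exponent $(s-\ell)/d$.* This is the usual dimension argument (compare Maiorov & Meir, 2000). Take $cn^d$ points $x_i\in\Omega$ at mutual distances at least $3/n$. Let $u$ be smooth and supported in $\Omega$, with $\partial_1^\ell u(0)=1$. For a small constant $c_1$, all the functions $c_1n^{-s}\sum_i\pm u(n(x-x_i))$ lie in the unit ball of $C^s$.

Let $b$ be the B-spline. If each of these functions were approximated in $\|\cdot\|_\ell$ with error less than $c_1n^{\ell-s}$, the networks $\partial_1^\ell F^b$ would shatter the points $x_i$. By (F5), this is impossible for $n=C(N\log N)^{1/d}$ with $C$ large. Some $f$ therefore has error at least $c(N\log N)^{-(s-\ell)/d}$, whatever the weights.

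*ii. Reduction to dilates of one bell.* We turn to $\beta^*$, with notation local to this proof. Let $L=N^{\delta'}$ with $\delta'>0$ small, and put
$$\rho_0=\frac1{20NL^2},\qquad T=\rho_0^{-(\nu-\ell)/(\alpha+m)}.$$
Take $f=cL^{-s}\cos(\pi Lx_1)$ if $\iota=0$, and $f=cL^{-s}\sin(\pi Lx_1)$ if $\iota=1$, so that $\|f\|_{C^s}\le1$. Suppose that a list has error at most $\varepsilon\le1$ for all $b\in\mathcal B$.

Restrict all functions to the first coordinate axis. There $g=f^{(\iota)}=c'L^{\iota-s}\cos(\pi Lx)$, and
$$(F^b)^{(\iota)}(x)=a_0+\sum_ia_i\,b(w_ix-t_i),$$
where the $w_i$ are now real numbers. We merge terms so that the pairs $(w_i,t_i)$ are distinct.

For $\tau>0$ and $\vartheta=c\min\{\tau^{-\alpha},\tau^m\}$, the function $(1-\vartheta)\chi+\vartheta\chi_\tau$ belongs to $\mathcal B$. Since $F^b$ is affine in $b$, it follows that
$$\|F^{\chi_\tau}-f\|_{C^\ell[-1,1]}\le2\varepsilon/\vartheta\le C\varepsilon(\tau^\alpha+\tau^{-m}).\tag{11}$$

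*iii. A functional which nearly annihilates every neuron.* Fix a large integer $A\ge\nu$. For $p=0,\dots,A$, choose $x_p\in[p/L,(p+\frac14)/L]$ at distance at least $1/(10NL)$ from all the points $t_i/w_i$ with $w_i\ne0$. This is possible because the excluded set has measure at most $1/(5L)$.

Let $q=\sum_pq_p\delta_{x_p}$ be the divided difference at these points, normalized by $\sum|q_p|=1$. It annihilates polynomials of degree less than $A$. Its coefficients alternate in sign, as do the numbers $\cos(\pi Lx_p)$, so $|\int g\,dq|\ge c'L^{\iota-s}/\sqrt2$.

Let $\Phi$ be smooth, even, and supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,A$. Then $\Psi=(x\Phi)'$ is even, its moments of orders $0,\dots,A$ vanish, and $\Psi_\rho=-\rho\,\partial_\rho\Phi_\rho$. For a function $u(x,\rho)$, define
$$\mathcal L(u)=\int_{\rho_0}^{1/2}\int(q*\Psi_\rho)(x)\,u(x,\rho)\,dx\,\frac{d\rho}\rho .$$
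For large $N$, only points $x\in(-1,1)$ are involved. The functional vanishes on constants, and
$$|\mathcal L(g)|=\big|\hat\Phi(\pi L\rho_0)-\hat\Phi(\pi L/2)\big|\,\Big|\int g\,dq\Big|\ge cL^{\iota-s}.\tag{12}$$

We claim that every neuron $(w,t)$ of the list satisfies
$$\big|\mathcal L\big(\chi_{T\rho}(wx-t)\big)\big|\le C_AL^{-A}/\rho_0.\tag{13}$$
Suppose first that $|w|<T/L$. The $A$-th derivative in $x$ of $\chi_{T\rho}(wx-t)$ is at most $C_A(T\rho)^{-1}(L\rho)^{-A}$. The vanishing moments of $\Psi$ then give (13).

Suppose next that $v=T/|w|\le L$. Then $\chi_{T\rho}(wx-t)=|w|^{-1}\chi_{v\rho}(x-t/w)$. The function $Y=\Psi*\chi_v$ is even, has integral zero, and vanishes for $|x|\ge1+v$. Hence $\Theta(x)=\int_0^1Y(ux)\,du$ also vanishes for $|x|\ge1+v$. Since $(x\Theta)'=Y$, we have $Y_\rho=-\rho\,\partial_\rho\Theta_\rho$, and so
$$\mathcal L\big(\chi_{T\rho}(wx-t)\big)=|w|^{-1}\big(q*\Theta_{\rho_0}-q*\Theta_{1/2}\big)(t/w).$$
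The first convolution is zero at $t/w$, because $(1+v)\rho_0\le1/(10NL)$. The second is at most $C_AL^{-A}$, because $\sup|\Theta^{(A)}|\le\sup|\Psi^{(A)}|$ and $q$ is supported in $[0,(A+1)/L]$. As $|w|^{-1}\le L\le1/\rho_0$, this proves (13).

*iv. Conclusion for bounded weights.* Apply $\mathcal L$ to $(F^{\chi_{T\rho}}-f)^{(\iota)}$. The inner integral is at most $C_A\rho^{\ell-\iota}\|F^{\chi_{T\rho}}-f\|_{C^\ell}$. This follows from Taylor's formula if $\ell\ge\iota$, and from integration by parts if $\ell=\iota-1$. By (11) and the assumption $\ell+\alpha\ge\iota$, the whole integral is at most
$$C_A\,\varepsilon\big(T^\alpha\log N+T^{-m}\rho_0^{\,\ell-\nu}\big)\le C_A\,\varepsilon\,\rho_0^{-\beta^*}\log N.$$
Together with (12) and (13), this gives
$$cL^{\iota-s}\le C_A\,\varepsilon\,\rho_0^{-\beta^*}\log N+C_AL^{-A}\rho_0^{-1}{\sum_i}'|a_i|.\tag{14}$$
The last sum runs over the neurons with $|w_ix-t_i|<T$ for some $x\in(-1,1)$, since the others contribute nothing.

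By hypothesis, this sum is bounded by a power of $N$ which does not depend on $A$. For $A$ large, the last term of (14) is therefore negligible. We obtain
$$\varepsilon\ge c_AL^{\iota-s}(NL^2)^{-\beta^*}/\log N.$$
This exceeds $N^{-\beta^*-\delta}$ when $\delta'$ is small and $N$ is large.

*v. Arbitrary weights when $m=1$ and $\ell=\iota$.* It suffices to bound the coefficients in (14) by a fixed power of $N$. For a continuous integrable function $u$, put
$$I_x(u)=\sum_ia_i\,u(w_ix-t_i)-\Big(\int u\Big)\sum_ia_i\,\chi(w_ix-t_i).$$
Let $u\le3$ be a continuous centered bell supported in $[-T,T]$, and let $\vartheta=cT^{-1-\alpha}$. Then $(1-\vartheta\int u)\chi+\vartheta u$ belongs to $\mathcal B$. Comparing it with $\chi$ gives $|I_x(u)|\le CT^{1+\alpha}$ for all $x\in(-1,1)$.

Any tent function $u$ of height $1$ supported in $(-T,T)$ is a difference of two such bells, namely $u^*+u$ and $u^*$, where $u^*(t)=\int_{|z|\ge|t|}|u'(z)|\,dz$. So the same bound holds for tents.

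For a neuron in (14), choose $x\in(-1,1)$ such that $w_ix-t_i$ lies in $(-T,T)$ and differs from the corresponding values of all other neurons. The second condition excludes only finitely many $x$. Center a tent at this value and let its width tend to zero. Then $I_x(u)\to a_i$, so $|a_i|\le CT^{1+\alpha}$. ∎

**Proof of Theorem 3.** Constants may now depend on $b$, and we normalize $\int b=1$. Take $\varphi=b_\tau$ if $\iota=0$, and $\varphi=(b*\mathbf 1_{[0,1]})_\tau$ if $\iota=1$. This cell has at most two neurons. Fix $\tau$ so small that $|1-\hat\varphi|\le\frac12$ on $[-3,3]$. The measures $D^a\varphi$, $a\le\nu$, are finite, so (4) holds with $\Lambda=C$ and some sequence $\omega$.

We keep formula $(*)$ and change the definition of $\tilde g$, for $g=g_{\theta_i}$. Let $h=\lceil\sqrt R\,\rceil$. Let $\Phi\ge0$ be a Schwartz function of integral $1$ with spectrum in $[-1,1]$, and put $X=\mathbf 1_{[-2R,2R]}*\Phi_h$. Then $0\le X\le1$. Both $1-X$ on $[-R,R]$ and $X$ outside $[-3R,3R]$ are $O(R^{-\infty})$, that is, smaller than any power of $1/R$. The same holds for their derivatives. Define
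$$u_0=Xg,\qquad u_{a+1}=X\,(u_a-\varphi*u_a),\qquad\tilde g=\sum_{a<h}u_a.$$
Each multiplication by $X$ widens the spectrum by at most $1/h$. So $u_a$ has its spectrum in $[-3,3]$ for $a<h$, and $\|u_a\|_{L^2}\le2^{-a}\|g\|_{L^2}$ for $a\le h$. Telescoping gives
$$g-\varphi*\tilde g=u_h+(1-X)\Big(g+\sum_{a<h}(u_a-\varphi*u_a)\Big).$$
By Bernstein's inequality, this function and its derivatives are $O(R^{-\infty})\|g\|_{L^2}$ on $[-R,R]$.

Moreover, $\tilde g$ is the product of $X$ with a function whose spectrum lies in $[-3,3]$ and whose $L^2$ norm is at most $2\|g\|_{L^2}$. The cutoff $\psi(t/(3R))$ therefore causes an error of the same order, and $\|G_i\|_{H^{\nu+2}}\le Cv_i\|g_{\theta_i}\|_{L^2}$.

By Lemma 3(i) and (ii), estimate (9) now holds with right side $O(R^{-\infty})$. Lemma 2 replaces (10) by
$$C2^{-J(s-k)}\rho^{\,s-k}K^{k-\nu}\sqrt{\log2K}+O(R^{-\infty}).$$
Since $s-k<(\nu-k)d$ for all $k\le\ell$, these bounds sum to at most $C2^{-J(s-k)}$ when $\eta$ is small. The proof ends as for Theorem 1. For bounded $N$, the zero network suffices. ∎

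**Proof of Theorem 4.** Put $f_0=\psi(|\cdot|)f$. Let $P$ be one of the operators $P_0,\dots,P_J$ or their sum, and let $\Psi$ be its kernel. We show that, with the stated probability, $|\mu|(\mathbf R^d)\le C$ and
$$\|P(\mu-f_0)\|_{L^\infty(\mathbf R^d)}\le C2^{-Js}\quad\text{for each such }P.\tag{15}$$
Then (6) holds, and hence (8). By (15) and Bernstein's inequality, we also have $\|f-\sum_{j\le J}P_j\mu\|_k\le C2^{-J(s-k)}$. These two estimates give the theorem.

Since $2^J\le L$, sums over $z\in L^{-1}\mathbf Z^d$ satisfy
$$L^{-d}\sum_z|\Psi(x-z)|\le C,\qquad L^{-2d}\sum_z\Psi(x-z)^2\le C(2^J/L)^d.\tag{16}$$

Consider first the noiseless part. Write $f_0=f_1+f_2$, where $\hat f_1=\psi(|\xi|/L)\hat f_0$, so that $\sup|f_2|\le CL^{-s}$. The Schwartz function $f_1\Psi(x-\cdot)$ has its spectrum in $|\xi|\le4L<2\pi L$. By Poisson's formula, its Riemann sum equals its integral. By (16), the contribution of $f_2$ is at most $CL^{-s}\le C2^{-Js}$. This settles the case without noise.

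The noise contributes
$$\mathcal E(x)=L^{-d}\sum_z\psi(|z|)\,\epsilon_z\,\Psi(x-z).$$
By Chebyshev's inequality, $L^{-d}\sum|\epsilon_z|\le C$ with probability at least $1-C/L$. On this event, $|\mu|(\mathbf R^d)\le C$, $|\nabla\mathcal E|\le CL^{d+1}$, and $|\mathcal E(x)|\le CL^{-d}$ for $|x|\ge L$.

Take a net of mesh $L^{-2d-1}$ in $\{|x|\le L\}$, with at most $L^C$ points. By (16), the sub-Gaussian tail bound, and a union bound over the net and the $J+2$ operators, we have
$$|\mathcal E|\le C\big(2^{Jd}L^{-d}\log L\big)^{1/2}\le C2^{-Js}$$
on the net, with probability at least $1-C/L$. Since $L^{-d}\le2^{-Js}$, the bound extends to all of $\mathbf R^d$. This proves (15). ∎
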